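# Bayesian Shortest Paths with Stochastic Transitions: The Approximation Exponent Is Two

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Bayesian stochastic shortest path problem (BSSP), a traveler must reach a destination in a Markov decision process drawn from a known prior over $n$ candidates, and may return to the start at any time. Lim, Hsu and Lee approximated a deterministic case, the Bayesian Canadian Traveler Problem, and left stochastic transitions as an open direction. We determine how well BSSP can be approximated. Let $N$ be the input length. For every fixed $\epsilon>0$ we give a polynomial-time policy whose expected cost is within a factor $O(\log^2 n\,\log^{\epsilon}N)$ of the Bayes-optimal cost. It requires no bound on the horizon and no separation between the candidates. We also prove that no efficient policy achieves a factor $\log^{2-\epsilon}N$, even for a uniform prior, unless NP has randomized quasi-polynomial-time algorithms.

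## 1 INTRODUCTION

A traveler with an uncertain model of the world can head for the destination or first pay to learn the model. Model-based Bayesian reinforcement learning [5] defines the best compromise as the policy of least expected cost under the prior. That policy is hard to compute, so one wants to know how close an efficient policy can come.

Lim, Hsu and Lee [16] studied this question for a road network whose blocked roads are drawn from a list of configurations. Their algorithm, *Hedged Shortest Path under Determinization* (HSPD), plans an exploitation path and an exploration path in the graph of most likely edges. Its approximation factor is a product of two losses: the number of times the set of hypotheses must be halved, and the loss in finding an informative path. They proposed extending the approach to Bayesian reinforcement learning with non-deterministic transitions.

This paper gives the extension and shows that it is essentially optimal. We keep the traveler's ability to return to the start, without which no useful guarantee is possible. The candidate models are otherwise arbitrary.

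- **Theorem 1.** BSSP is hard to approximate within $\log^{2-\epsilon}N$.
- **Theorem 2.** BSSP can be approximated within $O(\log^2n\,\log^{\epsilon}N)$ in polynomial time.

The lower bound uses transition noise to make the two losses multiply. It builds a recursive environment whose coins are slightly biased by the hidden hypothesis. A traveler who knows a satisfying assignment to a given formula is unaffected by the bias. If the formula is far from satisfiable, the same bias turns the routes to the destination into a subcritical branching process. The traveler must then learn the hypothesis, and the coins leak it very slowly.

The algorithm, *Hedged Planning under the Median Model* (HPMM), rests on two ideas. First, it replaces the most likely state of an edge by the *median* transition law of an action. Any policy that tells typical hypotheses apart from this single model gains information about the true hypothesis. Second, it finds such a policy by a recursion that shares subproblems between states with similar dual prices. The sharing makes the running time polynomial.

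## 2 RELATED WORK

The Bayesian Canadian Traveler Problem (BCTP) has an $O(\log^{2+\epsilon}|\mathcal V|\log^2P)$-approximation, where $\mathcal V$ is the set of sites and $P$ is the common denominator of the prior [16]. The related problem of identifying a hypothesis by traveling was studied by Gupta, Nagarajan and Ravi [9], and Belgi and Nutov [2] improved its ratio to $O(\log^2n)$. These results assume deterministic motion and noiseless observations. The $\log^{2-\epsilon}$ hardness in [9] forces the traveler to rule out every alternative to one heavy hypothesis. A traveler who only needs to reach a destination has no such obligation.

Planning for a finite mixture of MDPs is PSPACE-hard [23]; see [3] for recent work on multi-environment MDPs with a prior. Kolter and Ng [15] obtain additive near-Bayesian guarantees for Dirichlet priors, allowing polynomially many bad steps. Gan, Jia and Li [7] approximate noisy hypothesis testing without motion, with a ratio that depends on the separation of the hypotheses. We know of no earlier polylogarithmic approximation for BSSP.

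Exploration in our setting is a submodular MDP. The deterministic case has a logarithmic approximation, first in quasi-polynomial time [4] and recently in polynomial time [2]. For stochastic transitions and horizon $H$, Rohwedder and Zenklusen [21] obtain $O(\log H)$ in quasi-polynomial time and $O(H^\epsilon)$ in polynomial time. Neither bound suffices for Theorem 2, so we develop our own routine.

Several ingredients are borrowed. The reduction uses complementary sets as in [17], recursive composition as in [10], the leftover hash argument [13], and recycling of randomness in the spirit of [19]. The covering routine builds on recursive conditioning [4, 21], second-moment rounding [8], Frank–Wolfe steps [6], ball growing [1], and doubly exponential thresholds [22]. Sharing work among recursive calls underlies the deterministic algorithms in [20] and [2]; the latter credits its history exchanges to Hajiaghayi and Yun. Lemma 5 is a discrete form of classical bounds on the Hellinger process [14]. The metric median goes back to [18], and the doubling argument follows [12]. Apart from Håstad's theorem, standard inequalities, and polynomial-time linear and convex quadratic programming, we prove everything we use.

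## 3 BAYESIAN STOCHASTIC SHORTEST PATH PROBLEM

An instance has a finite set of states, a start $s$, and a terminal destination $t\ne s$. Each other state has a finite set of actions, and action $e$ has a known cost $c(e)>0$. Each hypothesis $h$ in a set $\mathcal H$ of size $n\ge2$ specifies a distribution $P_h(\cdot\mid e)$ of the next state. A hypothesis is drawn once from a prior $p$ and stays hidden. The traveler observes the states. All data are rational and listed explicitly, with total length $N$.

The traveler may *restart*, that is, return to $s$ for free, keeping its memory and facing the same hypothesis. Formally, the actions of $s$ are available at every state other than $t$. We write OPT for the least expected cost of reaching $t$, and assume it is finite. A policy runs in polynomial time if its expected computation between actions is polynomial in $N$ and the number of actions taken so far.

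If returning instead costs at most $\kappa$ times the amount spent since the last restart, our upper bound grows by a factor $1+\kappa$. In BCTP with retraceable steps, as assumed by HSPD, we have $\kappa=1$; a state is a site together with the observation made there.

Some such assumption is necessary. Given a formula with $m$ clauses, let the hypothesis be a uniformly random clause. The traveler assigns the variables in order at unit cost, and arrives as soon as the hidden clause is satisfied. If it never is, arriving costs $2^m$. Without restarts, OPT is at most the number of variables when the formula is satisfiable, and at least $2^m/m$ otherwise.

### 3.1 Computational Complexity

**Theorem 1.** *Fix $\epsilon\in(0,1)$. There is a quasi-polynomial-time reduction from SAT to BSSP with a uniform prior and $N=n^{O(1)}$, together with a threshold $R=\omega(\log^{2-\epsilon}N)$, such that:*

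1. *if the formula is satisfiable, then $\mathrm{OPT}\le2$;*
2. *otherwise every policy pays at least $R$ with probability at least $0.9$.*

*Hence no policy running in quasi-polynomial time is a $\log^{2-\epsilon}N$-approximation, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}})$.*

*Proof.* By Håstad's theorem [11], it is NP-hard to distinguish satisfiable formulas with $m$ clauses of three literals from those in which every assignment violates at least $m/9$ clauses. Take such a formula with $m$ large, and number its $3m$ occurrences of variables.

*Hypotheses.* Let $L=\lceil\log m\rceil^{\lceil2/\epsilon\rceil}$, and let $Q\in[m^{20},2m^{20}]$ be prime. The hypotheses are the $n=Q^L$ polynomials over $\mathbb F_Q$ of degree less than $L$. Put
$$\delta=\frac{200\lceil\ln\ln n\rceil}{L},\qquad K=\Big\lfloor\frac{\ln n}{4\delta^2}\Big\rfloor,\qquad R=\Big\lfloor\frac{\delta K}{1000}\Big\rfloor .$$

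A *key* is a triple $(o^*,\phi_0,\phi_1)$ consisting of an occurrence and two bits. We identify keys with residues modulo $12m$. A *seed* is a triple $\omega=(z,\beta,\beta')\in\mathbb F_Q^3$ with $\beta\ne0$. It assigns to $h$ the key
$$\big((\beta h(z)+\beta')\bmod Q\big)\bmod 12m .$$
Distinct polynomials agree at fewer than $L$ points, and the outer map is a universal hash. So under a uniform seed, two distinct hypotheses receive the same key with probability at most $1/(12m)+L/Q$.

*Environment.* An *attempt* is a depth-first traversal of a tree of depth $L$ with $6m$ children per internal node. Certain nodes are *active*, including the root. Activity is not shown to the traveler. Entering an active leaf leads to $t$.

On entry to an internal node, a uniform seed is drawn and shown. This determines the node's hidden key $(o^*,\phi_0,\phi_1)$. Two loops follow.

1. For each variable, the traveler picks a value $a$. Then, for each occurrence $o$ of that variable, a coin $\sigma$ is flipped and shown, and the traveler visits a child labeled $(o,a,\sigma)$.
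2. For each clause, the traveler picks an assignment to its variables that satisfies it. Then, for each occurrence $o$ in the clause, with assigned value $a'$, the traveler picks a bit $\sigma'$ and visits a child labeled $(o,a',\sigma')$.

A child labeled $(o,a,\sigma)$ is active exactly when its parent is active, $o=o^*$, and $\sigma=\phi_a$. All coins are fair, except that at an active node the coin for $o^*$ equals $\phi_a$ with probability $(1-\delta)/2$.

Starting an attempt costs 1. The other actions have equal positive costs summing to at most 1 per attempt. After a complete unsuccessful attempt, the only option is to restart.

The state is the recursion stack. Each frame holds a seed, a loop position and $O(1)$ bits describing the current choices. In particular, the state forgets the choices made for earlier variables. Activity is a function of $h$ and the state, so each hypothesis defines an MDP. We have $N=m^{O(L)}$ and $\log N=\Theta(\log n)$, and therefore
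$$R=\Theta\Big(\frac{\log^2N}{\log m\,\log\log N}\Big)=\omega(\log^{2-\epsilon}N).$$

*Satisfiable formulas.* The traveler uses one satisfying assignment in both loops and picks $\sigma'=1-\sigma$ for every occurrence. Every active internal node then has exactly one active child, so the first attempt succeeds.

*Unsatisfiable formulas.* We show that $R$ attempts succeed with probability at most $0.1$. We may assume the policy is deterministic. We may also assume it completes every attempt, since it can finish an abandoned attempt and ignore the extra observations. For the analysis, let all $R$ traversals run to the end without announcing active leaves.

Let $P_0(x)$ be the probability of a transcript $x$ when all coins are fair. Under $h$ its probability is $P_0(x)Z_h(x)$, where $Z_h$ has one factor $1\pm\delta$ for each biased coin.

Consider first an *ideal world* in which the nodes have independent uniform keys. The factor of an active node averages to 1 over that node's key. Summing out keys from the leaves upward shows that the full transcript has law $P_0$. It also shows that, given the transcript, keys can be generated from the root downward as follows. At an active node, $o^*$ is uniform. If $(o^*,a,\sigma)$ is the corresponding child in the first loop, then $\phi_a=\sigma$ with probability $(1-\delta)/2$, and $\phi_{1-a}$ is an independent fair bit.

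Fix the transcript and an active internal node. If the two loops give $o^*$ the same value, the expected number of active children is at most
$$\tfrac{1-\delta}2+\tfrac{1+\delta}2=1 .$$
If they give different values, it is $\frac{1-\delta}2+\frac12=1-\frac\delta2$. The first loop defines an assignment, and every clause it violates contains an occurrence on which the loops differ. So they differ on at least a $1/27$ fraction of occurrences, and the expected number of active children is at most $1-\delta/54$.

Over $R$ attempts, the expected number of active leaves is thus at most $Re^{-\delta L/54}=o(1)$, because $R\le\ln^2n$. The expected number of active nodes is at most $54R/\delta\le0.054K$. Call a run *live* while it has entered no active leaf and at most $K$ active nodes. The ideal run stays live with probability at least $0.946-o(1)$.

We now transfer this bound to the real world. There we additionally declare a run no longer live once $Z_h>\sqrt n$. Under $h$, each factor of $Z_h$ has conditional mean $1+\delta^2$. By the maximal inequality for nonnegative martingales, this rule removes total probability at most
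$$(1+\delta^2)^K/\sqrt n\le n^{-1/4}.$$

The *view* at a given time consists of the transcript, the keys of the active nodes on the stack, and the number of active nodes entered. Keys of finished nodes are discarded. In each world, consider the sub-probability law of the view on live runs. Apart from the extra rule, both laws evolve by the same substochastic kernels, except when an active node draws its seed. Such kernels do not increase $\ell_1$ distance. It therefore suffices to sum the errors introduced at these draws.

Fix a real view just before such a draw, with transcript $x$. Let $w(h)$ be the probability that the hypothesis is $h$ and the run is live with this view, and let $|w|=\sum_hw(h)$. Then $w(h)\le P_0(x)/\sqrt n$. Let $w_\omega$ be the image of $w$ on the keys under seed $\omega$, and let $U$ be the uniform distribution on keys. The collision bound gives
$$\mathbb E_\omega\big\|w_\omega-|w|U\big\|_2^2\le\|w\|_2^2+|w|^2L/Q .$$
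By Cauchy–Schwarz,
$$\mathbb E_\omega\big\|w_\omega-|w|U\big\|_1\le|w|\sqrt{12mL/Q}+n^{-1/4}\sqrt{12m\,|w|\,P_0(x)} .$$

A live run enters at most $K$ active nodes. So the first terms sum, over all views and times, to at most $K\sqrt{12mL/Q}=o(1)$.

At a fixed time, each transcript belongs to at most $(K+1)(13m)^L$ views. There are at most $R(6m)^L$ seed draws. By Cauchy–Schwarz again, the second terms sum to at most
$$R(6m)^L\,n^{-1/4}\sqrt{(K+1)(13m)^{L+1}}=o(1),$$
since $n^{1/4}\ge m^{5L}$. The real run therefore stays live with probability at least $0.9$, which proves item 2.

Finally, on a satisfiable formula a $\log^{2-\epsilon}N$-approximate policy pays less than $R$ with probability $1-o(1)$, by Markov's inequality. Simulating $R$ attempts distinguishes the two cases. □

## 4 HEDGED PLANNING UNDER THE MEDIAN MODEL

### 4.1 The Policy

HPMM works in rounds, each starting at $s$. A round has a budget $B$, enforced by a random *clock*. Before executing a chosen action $e$, the traveler ends the round with probability $c(e)/(c(e)+B)$. The expected payment at each choice is $B$ times the probability of ending there. So a round has expected cost at most $B$ under every hypothesis. Within a round we regard the clock as part of each $P_h$, as a transition to an extra terminal state.

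For two transition laws, define
$$d_e(P,P')=\frac12\sum_{v}\frac{(P(v\mid e)-P'(v\mid e))^2}{P(v\mid e)+P'(v\mid e)}\in[0,1],$$
with $0/0=0$. Let $q$ be the current posterior. Let $\varrho_e(h)$ be the least radius $\varrho$ for which $\{h':d_e(P_h,P_{h'})\le\varrho\}$ has $q$-mass greater than $1/2$. Choose $h_e$ minimizing $\varrho_e$. The *median model* is
$$\hat P(\cdot\mid e)=P_{h_e}(\cdot\mid e).$$

The *exploitation policy* maximizes the probability of reaching $t$ under $\hat P$. It is found by linear programming.

The *exploration policy* is planned in a marked version of $\hat P$. Whenever an action $e$ is chosen, draw $U$ uniformly from $(0,1]$ and *mark* every $h$ with $d_e(P_h,\hat P)\ge U$. Let $X$ contain $\lfloor2000nq_h\rfloor$ copies of each $h$. Between choosing $e$ and drawing its outcome, insert a chain of states that display the copies of the marked hypotheses, one per state. Each action has at most $n+1$ possible marked sets, so this MDP has size polynomial in $N$.

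Section 4.2 finds a policy that sees many distinct elements of $X$, with an approximation factor $\alpha=O(\log n\log^\epsilon N)$. To execute it, the traveler simulates the marks privately. Wherever the policy stops or is undefined, the traveler continues with arbitrary actions until the round ends.

**Algorithm 1: HPMM**

```
for i = 0, 1, 2, ...
    B ← 2^i · (least action cost)
    repeat Λ = ⌈C₀ α (1 + ln n)⌉ times        (C₀ is an absolute constant)
        form the median model for the current posterior and budget B
        choose exploitation or exploration by a fair coin
        restart and follow that policy until the round ends
        if t was reached then stop, else update the posterior
```

### 4.2 The Covering Routine

Consider a known MDP with state set $V$ in which every policy terminates almost surely. Each state displays at most one element of $X$.

A *leg* is a randomized, history-dependent rule that starts at a given state, moves, and eventually stops. Along the way it may *claim* displayed elements. Claims are bookkeeping and do not affect the motion. A *jump* is a leg without claims. Given rewards $r:X\to(-\infty,1]$ and terminal values $W:V\to\mathbb R$, the *value* of a leg is
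$$\mathrm{val}=\mathbb E\Big[\sum_{\text{claims}}r+W(\text{last state})\Big].$$
Repeated claims count repeatedly. The best jump, and the best leg with at most one claim, can be found by linear programming.

Fix $\epsilon\in(0,1)$. Let $\ell$ be the larger of $\lceil\log_2\max(|V|,|X|)\rceil$ and a sufficiently large constant depending on $\epsilon$. Put
$$b=\lceil\ell^{\epsilon/2}\rceil,\qquad J=\max(1,\lceil\log_b|X|\rceil),\qquad A=\lceil\log_2(\ell+2)\rceil,\qquad M_a=2^{2^a-1},$$
$$g=\lceil94/\epsilon\rceil,\qquad T=\ell^{16},\qquad\eta=\ell^{-6},\qquad\rho=\ell^{-8},\qquad\rho'=\ell^{-10}.$$
Thus $\ell\ge2000$, $4A\le b\le\ell$, $b^g\ge\ell^{47}$, $M_0=1$, $M_a=2M_{a-1}^2$ and $M_A>|V|$.

The routine is recursive. A call at level $j$ competes with legs making at most $k=b^j$ claims. For every starting state it returns a jump followed by at most $A$ *level-$j$ segments*. Such a segment claims each element at most once in expectation, and makes at most $k$ claims in expectation.

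*Loads and prices.* At level $j$, the *load* $y$ of a leg has one coordinate for each element, equal to its expected number of claims. It has $k$ further coordinates, each equal to the expected total number of claims divided by $k$. A segment thus has $y\le\mathbf1$. We penalize excess load by
$$\Phi(y)=\eta^{-1}\sum_i(y_i-1)_+^2 .$$

The routine keeps a pool of legs that includes the empty leg at each state. At every $v\in V$ it solves
$$G_v=\max\{\mathrm{val}-\Phi(y)\ :\ \text{a jump from $v$ followed by a randomly chosen pool leg}\}.\tag{1}$$
In terms of occupancy measures this is a convex quadratic program. If $y_v$ is the optimal load, the *price* at $v$ is $\theta_v=\nabla\Phi(y_v)\ge0$. For a price $\theta$, the expression $\mathrm{val}-\langle\theta,y\rangle$ is the value under modified rewards $r^\theta\le1$.

To *thin* a leg, first cancel all its claims of $x$ with probability $(1-1/y_x)_+$, for each $x\in X$. Then, if more than $k$ claims remain in expectation, cancel all claims with the probability that reduces this number to $k$. These coins are independent of the leg. The result is a segment, and the value lost is at most $\sum_i(y_i-1)_+$.

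*Clusters.* Given a pseudometric on $Z\subseteq V$, repeat the following until no points remain. Pick a remaining point $u$. Among the remaining points, find the least $i\ge0$ for which the ball of radius $2(i+1)\rho'$ around $u$ is at most twice as large as the ball of radius $2i\rho'$. Output the larger ball as a *cluster* and remove the smaller one.

Since $i\le\ell$, each cluster has diameter at most $4(\ell+1)\rho'\le\rho$. The cluster sizes sum to at most $2|Z|$. Every ball of radius $\rho'$ in $Z$ lies in some cluster, namely the one output when its first point is removed.

*The recursion.* A call receives a set $Z$ of states where claims are allowed, and pseudometrics $\Delta_1,\dots,\Delta_j$ on $Z$. Making a separate recursive call for the price of every state would take time $|V|^{O(J)}$. Instead, states with nearby prices share a call. The distances between prices are passed down and used to split $Z$ after a delay of $g$ levels.

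**Algorithm 2: Plan$(j,Z,\Delta_1,\dots,\Delta_j,r,W)$**

1. If $j=0$, return for each state the best leg with at most one claim, made in $Z$. This is a level-0 segment.
2. For each cluster $C$ of $(Z,\Delta_j)$, set $W^0=W$ and let $\Delta$ be the zero pseudometric on $C$. Write $\mathrm{Ball}(v)=\{u\in C:\Delta(u,v)\le\rho\}$ for the current $\Delta$. Run the following *stages* $a=1,\dots,A$.
   - Let $Z_a=\{v\in C:|\mathrm{Ball}(v)|\le|C|/M_{a-1}\}$. Reset the pool to the empty legs. In this stage, values use $r$ and $W^{a-1}$.
   - Perform $T$ *iterations*:
     1. Solve (1) at every state. For $u,v\in C$, replace $\Delta(u,v)$ by $\max\{\Delta(u,v),\|\theta_u-\theta_v\|_2/\sqrt k\}$.
     2. Choose a maximal set of *centers* in $\{v\in C:|\mathrm{Ball}(v)|>|C|/M_a\}$ with pairwise distances greater than $2\rho$.
     3. For each center $u$, make $b$ successive level-$(j-1)$ calls with set $Z_a$ and rewards $r^{\theta_u}$. The first has terminal values $W^{a-1}$. Each later one uses the values returned by its predecessor. The calls inherit $\Delta_1,\dots,\Delta_{j-1}$, except that $\Delta_{j-g}$ is set to $\Delta$ if $j>g$.
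     4. For each center, concatenate the outputs of its $b$ calls in reverse order. Add the resulting leg from every state to the pool.
   - Solve (1) once more and thin each solution. At each $v$, keep this segment or the empty one, whichever has the larger value. Call that value $W^a(v)$.
3. For each state, return the best jump followed either by stopping or by the segments of stages $A,A-1,\dots,1$ of one cluster.

The top call has $j=J$, $Z=V$, all pseudometrics zero, $r=1$ and $W=0$.

## 5 ANALYSIS

We first show that the covering routine collects nearly as many claims as any policy, repeats few of them, and runs in polynomial time. We then show that coverage in the median model yields information in the true model. An entropy argument completes the proof.

### 5.1 The Covering Routine

Sharing works because prices change slowly along every policy. Norms without a subscript are Euclidean.

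**Lemma 1.** *Consider the solutions of (1) for one pool. If a jump from $v$ ends at the random state $v'$, then*
$$G_v\ge\mathbb E\big[G_{v'}+\tfrac\eta4\|\theta_{v'}-\theta_v\|^2\big].$$

*Proof.* Let $\nu_v$ be the value of the optimal solution at $v$. The jump followed by the solution at $v'$ is feasible at $v$. The feasible set is convex, so first-order optimality gives
$$\mathbb E[\nu_{v'}-\langle\theta_v,y_{v'}\rangle]\le\nu_v-\langle\theta_v,y_v\rangle .$$
Since $\Phi$ is convex with a $(2/\eta)$-Lipschitz gradient,
$$\Phi(y_{v'})\ge\Phi(y_v)+\langle\theta_v,y_{v'}-y_v\rangle+\tfrac\eta4\|\theta_{v'}-\theta_v\|^2 .$$
Combining the two inequalities proves the lemma. □

A *test leg* for a level-$j$ call claims only in $Z$ and never claims an element twice. When it makes a claim, it assigns the claim a slot in $\{0,\dots,b^j-1\}$, and successive slots strictly increase. An *$i$-block* is an interval of $b^i$ slots starting at a multiple of $b^i$. For $1\le i\le j$, we require that claims in the same $i$-block be made at states within $\Delta_i$-distance $\rho'$. If $n_i$ is the number of $i$-blocks containing a claim, put
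$$\mathrm{err}_j(\pi)=\ell^{-3}\,\mathbb E\sum_{i=1}^jb^in_i .$$

**Lemma 2.** *For every call at level $j$ and every test leg $\pi$ from a state $v$, the leg returned for $v$ has value at least $\mathrm{val}(\pi)-\mathrm{err}_j(\pi)$.*

*Proof.* We use induction on $j$. The case $j=0$ is solved exactly.

For $j\ge1$, the initial jump is optimized exactly, so we may condition on the history before the first claim. It suffices to treat a leg $\pi$ that begins with a claim at a state $v_0$. All its claims lie within $\Delta_j$-distance $\rho'$ of $v_0$, hence in one cluster $C$. For that cluster we prove
$$W^A(v_0)\ge\mathrm{val}(\pi)-\mathrm{err}_{j-1}(\pi)-\ell^{-3}k.\tag{2}$$

A pool leg contains at most $Ab$ segments of level $j-1$. Every feasible load in (1) therefore satisfies
$$\|y\|_\infty\le Ab,\qquad\|y\|_1\le2Ak,\qquad\|y\|\le\ell^2\sqrt k .$$
Thinning loses at most $\Phi(y)+\eta\|y\|_1/4\le\Phi(y)+\ell^{-5}k$. The pool only grows during a stage. So every solution of (1) in stage $a$ satisfies
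$$W\le W^{a-1}\le G\le W^a+\ell^{-5}k\le W^A+\ell^{-5}k\tag{3}$$
at every state.

*Step 1: making $\pi$ respect the new pseudometric.* If $G_{v_0}>k+\mathbb E\,W(\text{last state of }\pi)$ in some iteration, then (3) proves (2). Assume this never happens. If $j\le g$, put $\pi'=\pi$. Otherwise, form $\pi'$ by cancelling every claim whose state is at distance more than $\rho'/2$ from the first claim state of its $(j-g)$-block. Distance here means the final $\Delta$ of the cluster.

To count cancellations, let $\sigma_u$ be the time of the first claim of $\pi$ with slot at least $u$, or the end of $\pi$ if there is none. Fix an iteration and an offset $o<b^{j-g}$. As $u$ ranges over the starts of the $(j-g)$-blocks, the intervals $[\sigma_u,\sigma_{u+o}]$ do not overlap. Apply Lemma 1 conditionally to these intervals and to the gaps between them. The expected total decrease of $G$ along $\pi$ is at most $k$. So the expected sum of squared price changes over the intervals is at most $4k/\eta$.

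In expectation, at most $16/(\eta\rho'^2)=16\ell^{26}$ of these changes have norm above $\rho'\sqrt k/2$. Summing over the $b^{j-g}$ offsets and the $AT\le\ell^{17}$ iterations, the expected number of cancelled claims is at most
$$16\ell^{43}k/b^g\le16\ell^{-4}k.$$
Rewards are at most 1, so $\mathrm{val}(\pi')\ge\mathrm{val}(\pi)-16\ell^{-4}k$. The error term does not increase. The claims of $\pi'$ in each $(j-g)$-block have diameter at most $\rho'$ in the final $\Delta$, and hence in every earlier version of it.

*Step 2: the stages.* Call $v\in C$ *$a$-popular* if $|\mathrm{Ball}(v)|>|C|/M_a$ at the end of stage $a$. No state is 0-popular, every state is $A$-popular, and $Z_a$ consists of the states that are not $(a-1)$-popular. A *tail* is the remainder of $\pi'$, conditioned on a history ending just before a claim. Put
$$\lambda=3\ell^{-5}k+2\ell^{-3}k/b .$$
We show by induction on $a$ that every tail $\pi''$ starting at an $a$-popular state $v$ satisfies
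$$W^a(v)\ge\mathrm{val}(\pi'')-\mathrm{err}_{j-1}(\pi'')-a\lambda.\tag{4}$$

The case $a=0$ is vacuous. For $a\ge1$, cut $\pi''$ just before its first claim at an $(a-1)$-popular state, or at its end if there is none. Call the first part the *head*. Let $y^*\le\mathbf1$ be the head's load. Let $\nu^*$ be its value with terminal values $W^{a-1}$, minus its $\mathrm{err}_{j-1}$.

Cutting increases each combined block count by at most one, and $\sum_{i<j}b^i\le2k/b$. Apply (4) for $a-1$ after the cut, and use $W^{a-1}\ge W$ when there is no cut. This gives
$$\nu^*\ge\mathrm{val}(\pi'')-\mathrm{err}_{j-1}(\pi'')-(a-1)\lambda-2\ell^{-3}k/b.\tag{5}$$

Consider an iteration of stage $a$. Balls only shrink, so $v$ is eligible to be a center. Some center $u$ therefore has $\|\theta_u-\theta_v\|\le2\rho\sqrt k$. The head claims only in $Z_a$. Split it into $b$ consecutive parts, one for each $(j-1)$-block. By Step 1, each part, conditioned on its past, is a test leg for the recursive calls made for $u$. By induction on $j$, the new pool leg from $v$ has a value $\nu'$ and a load $y'$ with
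$$\nu'-\langle\theta_u,y'\rangle\ge\nu^*-\langle\theta_u,y^*\rangle .$$

Replacing $\theta_u$ by $\theta_v$ costs at most $2\rho\sqrt k\cdot2\ell^2\sqrt k\le\ell^{-5}k$. Since $\Phi(y^*)=0$, convexity gives $\langle\theta_v,y^*-y_v\rangle\le-\Phi(y_v)$. Hence
$$\nu'-\nu_v-\langle\theta_v,y'-y_v\rangle\ge\Gamma,\qquad\text{where }\Gamma=\nu^*-\ell^{-5}k-G_v .$$

Mix the new leg into the current solution with weight $\gamma\in[0,1]$. The second-order loss is at most $\gamma^2\|y'-y_v\|^2/\eta\le4\gamma^2\ell^{10}k$. So the next gap is at most
$$(1-\gamma)\Gamma+4\gamma^2\ell^{10}k .$$
Taking $\gamma=2/(i+1)$ in iteration $i$ shows inductively that the gap after $i$ iterations is at most $16\ell^{10}k/(i+1)$. After $T$ iterations it is at most $\ell^{-5}k$. By (3), $W^a(v)\ge\nu^*-3\ell^{-5}k$. Together with (5), this proves (4).

Finally apply (4) with $a=A$ and $\pi''=\pi'$. Since $b\ge4A$, we have $A\lambda+16\ell^{-4}k\le\ell^{-3}k$, which gives (2). □

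A stage with many centers allows claims only at states with small balls. This trade-off bounds the running time.

**Lemma 3.** *For fixed $\epsilon$, Algorithm 2 runs in polynomial time.*

*Proof.* Consider a chain of nested clusters $C_J\supseteq\dots\supseteq C_i$ in the recursion. Suppose the call below $C_j$ is made in stage $a_j$, and write $\mu_j=M_{a_j-1}$.

If $j-g\ge i$, then $C_{j-g}$ is contained in $Z_{a_j}$. It also has diameter at most $\rho$ in a pseudometric that dominates the one used to define $Z_{a_j}$. Thus
$$\mu_j\le|C_j|/|C_{j-g}| .$$
For the other $j>i$, we have $\mu_j\le|C_j|$ because $Z_{a_j}$ is nonempty. The product telescopes, and $\prod_j\mu_j\le|V|^g$.

The centers of an iteration in stage $a$ have disjoint balls of size more than $|C|/M_a$. So there are at most $M_a=2M_{a-1}^2$ centers. The stage makes at most $TbM_a$ calls, each with clusters of total size at most $2|C|$.

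For a fixed sequence of stage indices that occurs in the recursion, the clusters at level $i$ therefore have total size at most
$$2|V|\prod_{j>i}4Tb\mu_j^2\le2|V|^{2g+1}(4Tb)^J .$$
There are at most $A^J$ sequences. Since $J\le1+\ell/\log_2b$, we have $(4TbA)^J=2^{O(\ell/\epsilon)}$. The number of calls is polynomial, and each solves polynomially many linear or convex quadratic programs of polynomial size.

Legs are stored by pointers to their components. To bound bit lengths, round the recorded loads, end-state distributions, values and passed-down prices to $O(\ell)$ fractional bits. Concatenation amplifies errors by at most $\ell^{O(1)}$ per level, hence by $2^{O(\ell)}$ overall. All rewards and values also have magnitude $2^{O(\ell)}$. A sufficiently large constant in the precision, depending on $\epsilon$, therefore makes the resulting errors smaller than $2^{-\ell}$. These are absorbed by the slack in our estimates. □

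**Lemma 4.** *If some policy sees $F$ distinct elements in expectation, the top call returns a leg that sees at least $(F-|X|/\ell)/\alpha$ in expectation, where*
$$\alpha=2+2(J+1)Ab=O(\ell^\epsilon\log(2|X|)).$$

*Proof.* Let the given policy claim each element on first sight, using consecutive slots. This is a test leg of value $F$. Its error is at most $\ell^{-3}Jb^J\le|X|/\ell$. By Lemma 2, the output makes at least $F-|X|/\ell$ claims in expectation.

Fix an element, and let $Y$ count its claims. Consider a concatenation of at most $Ab$ segments. Conditional on the past, each segment claims the element at most once in expectation. So the expected number of pairs of claims lying in different segments is at most $Ab\,\mathbb EY$. Thinning multiplies $\mathbb EY$ and $\mathbb E\binom Y2$ by the same factor.

A level-0 segment has no pairs. Induction over the $J$ levels and the final concatenation gives
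$$\mathbb E\binom Y2\le(J+1)Ab\,\mathbb EY .$$
Hence $\Pr[Y>0]\ge(\mathbb EY)^2/\mathbb EY^2\ge\mathbb EY/\alpha$. Sum over the elements. □

### 5.2 From Coverage to Expected Cost

For distributions $\mu$ and $\mu'$, let $H^2(\mu,\mu')=1-\sum\sqrt{\mu\mu'}$. We use three standard facts:

- $H$ is a metric;
- $\mathrm{KL}(\mu\|\mu')\ge2H^2(\mu,\mu')$;
- every event $E$ satisfies
$$\mu(E)\le2\mu'(E)+4H^2(\mu,\mu').\tag{6}$$

Writing $H_e^2$ for the squared distance between two laws of action $e$, we also have $H_e^2\le d_e\le2H_e^2$.

Fix a clocked round. Its trajectory $\tau$ is almost surely finite under every model. For a policy $\pi$ and models $P,P'$, let $D_\pi(P,P')$ be the squared Hellinger distance between the two trajectory laws. Put
$$f_{P,P'}(\tau)=\min\Big\{1,\sum_{e\in\tau}d_e(P,P')\Big\},$$
where actions are counted with multiplicity.

**Lemma 5.** *For every policy, $\ \frac18\,\mathbb E_Pf_{P,P'}\le D_\pi(P,P')\le12\,\mathbb E_Pf_{P,P'}$. The same holds with expectations under $P'$.*

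*Proof.* Write $D=D_\pi(P,P')$, and use $P$ and $P'$ also for probabilities of histories. Define $\tilde f$ like $f$, with $H_e^2$ in place of $d_e$. Then $\tilde f\le f\le2\tilde f$.

Let $\tilde P(\cdot\mid e)$ be proportional to $\sqrt{P(\cdot\mid e)P'(\cdot\mid e)}$, or arbitrary if this vanishes. Then
$$\sqrt{P(\tau)P'(\tau)}=\tilde P(\tau)\prod_{e\in\tau}(1-H_e^2).$$
Since $(1+\sum x_i)\prod(1-x_i)\le1$ for $x_i\in[0,1]$, we obtain
$$\sum_\tau\sqrt{P(\tau)P'(\tau)}\sum_{e\in\tau}H_e^2\le D .$$
The inequality $P\le2\sqrt{PP'}+(\sqrt P-\sqrt{P'})^2$ now gives $\mathbb E_P\tilde f\le4D$, which proves the lower bound.

For the upper bound, give each history $x$ the weight $\sqrt{P(x)P'(x)}$. This weight is conserved when an action is chosen, and loses a fraction $H_e^2$ when the outcome is drawn. The total loss is $D$.

For a history $x$ ending with the choice of $e$, put $a(x)=H_e^2$ if the running sum of these quantities, including $e$, is below 1. Put $a(x)=1$ at the first choice where the sum reaches 1, and $a(x)=0$ afterwards. The loss at or below a history is at most its weight, so
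$$D\le\sum_xa(x)\sqrt{P(x)P'(x)} .$$
Along any trajectory, $\sum_xa(x)\le2\tilde f\le2$. Moreover,
$$\sqrt{P(x)P'(x)}\le3P(x)+\tfrac18\big(\sqrt{P(x)}-\sqrt{P'(x)}\big)^2 .$$
By the triangle inequality in $\ell_2$, the last square is at most the sum of $(\sqrt{P(\tau)}-\sqrt{P'(\tau)})^2$ over the trajectories extending $x$. Thus $D\le6\,\mathbb E_P\tilde f+D/2$, as required. The final assertion follows by symmetry. □

Let $I(\pi)$ be the mutual information between $h\sim q$ and the trajectory of $\pi$. Let
$$\bar D(\pi)=\sum_hq_hD_\pi(P_h,\hat P).$$
The next lemma plays the role of the halving property of HSPD.

**Lemma 6.** *Every policy satisfies $\bar D(\pi)\le3072\,I(\pi)$.*

*Proof.* Fix $e$ and $h$. The balls defining $\varrho_e(h)$ and $\varrho_e(h_e)$ each have mass above $1/2$, so they intersect. Since $\varrho_e(h_e)\le\varrho_e(h)$, the triangle inequality for $H$ gives $d_e(P_h,\hat P)\le8\varrho_e(h)$. By the minimality of $\varrho_e(h)$,
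$$\Pr_{h'\sim q}\big[d_e(P_h,P_{h'})\ge d_e(P_h,\hat P)/8\big]\ge\tfrac12.\tag{7}$$

For a trajectory with actions $e_1,e_2,\dots$, choose numbers $0\le a_i\le d_{e_i}(P_h,\hat P)$ summing to $f_{P_h,\hat P}(\tau)$. Then $f_{P_h,P_{h'}}(\tau)$ is at least the sum of $a_i/8$ over the steps at which the event in (7) holds. Therefore
$$\mathbb E_{h'}f_{P_h,P_{h'}}(\tau)\ge f_{P_h,\hat P}(\tau)/16 .$$
Take expectations under $P_h$ and apply both parts of Lemma 5. This yields
$$\bar D(\pi)\le1536\,\mathbb E_{h,h'\sim q}D_\pi(P_h,P_{h'}) .$$

Let $\mathbb P_h$ be the trajectory law under $h$, and let $\mathbb P_q$ be the mixture of these laws. Then
$$\mathbb E_{h,h'}D_\pi(P_h,P_{h'})\le4\,\mathbb E_hH^2(\mathbb P_h,\mathbb P_q)\le2\,\mathbb E_h\mathrm{KL}(\mathbb P_h\|\mathbb P_q)=2I(\pi).\qquad\square$$

Fix any policy $\pi^*$ of finite expected cost for the original instance, and let $C_h$ be its expected cost under $h$.

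**Lemma 7.** *There is an absolute constant $c_0>0$ with the following property. If $q\{h:C_h\le B/2\}\ge1/2$, then a round of HPMM with posterior $q$ and budget $B$ satisfies*
$$\Pr[\text{reaching }t]+(\text{expected decrease of posterior entropy})\ge c_0/\alpha .$$

*Proof.* Run $\pi^*$ with the clock. Under $h$, the clock interrupts it with probability at most $C_h/B$. So it reaches $t$ with probability at least $1/4$ when $h\sim q$. By (6),
$$\tfrac14\le2\Pr_{\hat P}[\pi^*\text{ reaches }t]+4\bar D(\pi^*).$$
One of the two terms on the right is at least $1/8$.

Suppose the first is. Then the exploitation policy $\hat\pi$ reaches $t$ with probability at least $1/16$ under $\hat P$. By (6) in the other direction,
$$\tfrac1{16}\le2\Pr_q[\hat\pi\text{ reaches }t]+4\bar D(\hat\pi).$$
By Lemma 6, its probability of arriving plus its information is $\Omega(1)$.

Otherwise $\bar D(\pi^*)\ge1/32$. The policy $\pi^*$ ignores the marks, so under $\hat P$ it marks $h$ with probability
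$$\mathbb E_{\hat P}\Big[1-\prod_{e\in\tau}\big(1-d_e(P_h,\hat P)\big)\Big]\ge\tfrac12\,\mathbb E_{\hat P}f_{P_h,\hat P}\ge\tfrac1{24}D_{\pi^*}(P_h,\hat P).$$
It therefore marks expected $q$-mass at least $1/768$. Replacing weights by copies loses at most $1/2000$ of mass. The additive error in Lemma 4 loses at most another $1/2000$. So the exploration policy $\xi$ marks expected mass $\Omega(1/\alpha)$ under $\hat P$.

The policy $\xi$ may depend on the marks. To bound its probability of marking $h$, take a union bound over the steps at which the running sum of $d_e(P_h,\hat P)$ is still below 1. Then add the probability that the sum reaches 1. This gives
$$\Pr_{\hat P}[\xi\text{ marks }h]\le2\,\mathbb E_{\hat P}f_{P_h,\hat P}\le16D_\xi(P_h,\hat P).$$
Hence $\bar D(\xi)=\Omega(1/\alpha)$, and $I(\xi)=\Omega(1/\alpha)$ by Lemma 6.

Each policy is run with probability $1/2$. Its expected decrease of posterior entropy equals its mutual information. □

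**Theorem 2.** *For every fixed $\epsilon>0$, HPMM runs in polynomial time and has expected cost*
$$O(\log^2n\,\log^\epsilon N)\cdot\mathrm{OPT}.$$

*Proof.* Call the rounds with budget $B_i=2^iB_0$ phase $i$, where $B_0$ is the least action cost. Let $x_i$ be the probability that the traveler has not arrived by the end of phase $i$, with $x_{-1}=1$. Let
$$\mathcal H_i=\{h:C_h>B_i/2\},\qquad z_i=p(\mathcal H_i).$$

Consider any round of phase $i$. It takes place with probability at least $x_i$. The posterior mass of $\mathcal H_i$ has expectation $z_i$, so it exceeds $1/2$ with probability at most $2z_i$. Thus, with probability at least $x_i-2z_i$, the round takes place and Lemma 7 applies.

Define a potential that equals one plus the posterior entropy before arrival, and zero afterwards. It never increases in conditional expectation. When Lemma 7 applies, it decreases by at least $c_0/\alpha$ in conditional expectation. At the start of phase $i$, its expectation is at most $x_{i-1}(1+\ln n)$. Therefore
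$$\Lambda\,(x_i-2z_i)\,c_0/\alpha\le x_{i-1}(1+\ln n).$$
With $C_0=4/c_0$, this gives $x_i\le x_{i-1}/4+2z_i$.

Let $S=\sum_{i\ge0}B_ix_{i-1}$ and $C^*=\sum_hp_hC_h$. Summing a geometric series for each hypothesis gives $\sum_iB_iz_i\le4C^*$. The recurrence shows that every partial sum $S'$ of $S$ satisfies
$$S'\le B_0+S'/2+16C^* .$$
Since $B_0\le C^*$, we obtain $S\le34C^*$. In particular, the traveler arrives almost surely.

Each round of phase $i$ has expected cost at most $B_i$. The total expected cost is thus at most $\Lambda S\le34\Lambda C^*$. Lemma 4, with $|X|\le2000n$ and $\ell=O(\log N)$, gives $\Lambda=O(\log^2n\log^\epsilon N)$. The policy $\pi^*$ was arbitrary, so the cost bound follows.

By Lemma 3, planning a round takes time polynomial in $N$ and the bit lengths of $q$ and $B$. The posterior has bit length polynomial in $N$ and the length of the history. After polynomially many rounds, $B$ exceeds every action cost, and each later round executes an action with probability at least $1/2$. The expected computation between actions is therefore polynomial. □

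## 6 CONCLUSION

For Bayesian shortest paths with stochastic transitions and restarts, the best polynomial-time approximation ratio has logarithmic exponent two, under the complexity assumption of Theorem 1. Determinization and hedging extend to this setting once the most likely outcome is replaced by the median transition law. The lower bound shows that no other efficient method can improve the exponent.

The algorithm establishes a complexity bound, and its polynomial has a large degree that grows as $\epsilon$ decreases. We have not implemented it. It remains open whether the factor $\log^\epsilon N$ can be removed, and whether a practical exploration routine can achieve a comparable guarantee.
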